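# Limits on the Leakage of Secure Binary Embeddings in High Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—A secure binary embedding maps signals in $\mathbb R^K$ to $M$-bit hashes that allow distances up to $r$ to be detected while distances beyond $cr$ stay hidden. We ask how small the leaked mutual information can be for one pair of signals, with $c$ fixed, $M\to\infty$ and $K/M\to\infty$. Every hash whose output distribution does not depend on the signal leaks at least $2^{-M(c^2/2-1+O(1/c^2)+o(1))}$. This holds for an observer who sees the two hashes, and for an observer who sees one hash, the key and the other signal, the direction between the signals being uniform. For the second observer and $c\ge2$, an inefficient construction attains the exponent $c^2/2-1$, so both terms are sharp as $c$ grows. For the first observer and $c>4$, a syndrome of the Boufounos–Rane hash attains $c^2/16-1$. The unmodified hash leaks at least a constant times $M^{1-c^2}$.**

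## I. Introduction

Private matching of biometric or multimedia data calls for a representation that shows when two signals are close and says little otherwise. Boufounos and Rane [1] obtained one from universal quantization [2]. They proved that the mutual information between two of their hashes decays like a Gaussian function of the distance between the signals. The decay can be made faster by refining the quantizer, but close signals then become harder to recognize. This paper studies the limit of that trade-off over all hashes of a given length.

Later work treats larger alphabets [3], general periodic maps [4], and hashes with prescribed collision probabilities [5]. The closest lower bound is that of O'Donnell, Wu and Zhou [6] for locality-sensitive hashing, which follows from the log-convexity of noise stability. Sharp constants are also known for the communication needed to estimate or detect a correlation [7], [8]. Those results concern collision probabilities or the errors of a decoder. We know of no published bound on the smallest leakage of an arbitrary $M$-bit hash.

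Say that a hash has leakage exponent $E$ if it detects distance $r$ and leaks $2^{-M(E+o(1))}$ beyond distance $cr$. We prove two kinds of results, in the model of Section II.

1. When $K/M\to\infty$, every hash has
$$E\le \frac{c^2}{2}-1+\frac1{2c^2}+\min\{1,\,10e^{-c/44}\}.$$
This applies to the mutual information studied in [1], and also to the information available to a server that holds the key (Theorem 3.2).
2. For such a server, $E=c^2/2-1$ is attainable when $c\ge2$ and $K/M\to\infty$ (Theorem 4.1). The optimal exponent is therefore $c^2/2-1+O(1/c^2)$. For the observer of [1], we attain the bound up to a factor that tends to $8$ as $c$ grows (Theorem 4.2).

In our setting, the log-convexity argument of [6] gives $E\le c^2$, about twice the correct value. To do better we continue the squared distance into the complex plane, where the heat flow contracts $L^p$ on a sector [9]. Combining complex time with a maximum principle is a known method for heat kernel estimates [10]. Our use of it yields an analogue, for hashes, of Brooks's bound on the spectrum in terms of volume growth [11]. A filtering step then converts a bound on the $\chi^2$ divergence into one on mutual information. The constructions combine standard ingredients, credited in Section IV.

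## II. Background: Hashes, Observers and Heat Flow

An *$M$-bit hash* is a measurable map $h_\kappa:\mathbb R^K\to\{0,1\}^M$ with a random key $\kappa$. It may also use fresh private randomness at each evaluation. We require that a single hash reveal nothing: the law $\pi$ of $h_\kappa(\mathbf x)$ is the same for all $\mathbf x$.

Let $\mathbf q=h_\kappa(\mathbf x)$ and $\mathbf q'=h_\kappa(\mathbf x')$. An observer sees $\mathbf q$ and a view $V$ of one of two kinds.

- The *hash observer* has $V=\mathbf q'$. This is the researcher of [1, Sec. IV-A].
- The *key observer* has $V=(\kappa,\mathbf x')$. This is the server of [1, Sec. IV-B].

Fix $c>1$. The hash is *detecting* for an observer if some test of $(\mathbf q,V)$ accepts with probability at least $2/3$ whenever $\|\mathbf x-\mathbf x'\|\le r$, and at most $1/3$ whenever $\|\mathbf x-\mathbf x'\|\ge cr$. Its *leakage* to that observer, in nats, is
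$$\mathcal L=\sup_{\mathbf x',\ d\ge cr} I(\mathbf q;V),\qquad \mathbf x=\mathbf x'+d\mathbf v,\tag{1}$$
where $\mathbf v$ is uniform on the unit sphere. By Pinsker's inequality, what the observer sees at any distance $d\ge cr$ is within total variation $\sqrt{\mathcal L/2}$ of a law that does not depend on $d$.

For the hash observer, convexity shows that (1) is at most the supremum of $I(\mathbf q;\mathbf q')$ over fixed far pairs. Our lower bound therefore applies to that quantity too. For the key observer, (1) protects the distance, and makes no promise about other functions of $\mathbf x$.

We scale so that $r=1$. The notation $o(1)$ refers to fixed $c$, with $M\to\infty$ and $K/M\to\infty$. Some condition on $K$ is needed. On the line, randomly shifted intervals of length $c$ carrying independent bits give the hash observer zero leakage.

The hash of [1] applies a square wave of period $2\Delta$ to independent dithered Gaussian projections whose entries have variance $\sigma^2$. We spread the dither over a full period, so that $\pi$ is uniform.

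*Lemma 2.1:* [1, Lemma 2.1], [2] At distance $d$, the bits of the two hashes differ independently, each with probability $(1-\varrho(d))/2$. With $\beta=\pi^2\sigma^2/(2\Delta^2)$,
$$\frac8{\pi^2}e^{-\beta d^2}\le\varrho(d)\le e^{-\beta d^2},\qquad \frac{1-\varrho(d)}2\le\frac{2\sqrt\beta\,d}{\pi^{3/2}}.$$

Each pair of bits carries between $\varrho^2/2$ and $\varrho^2$ nats. By Pinsker's inequality, detection from the two hashes forces $Me^{-2\beta}\ge1/18$. Hence every detecting choice of $\Delta$ has
$$\mathcal L\ge \frac{32}{\pi^4}\,M\,(18M)^{-c^2},$$
and the leakage exponent of this hash is zero.

Our lower bound uses the following published result.

*Lemma 2.2:* [9] Let $P_z=e^{-zL}$, where $L$ is a positive multiple of $-\nabla^2$ on a flat torus of any dimension. For $1\le p<\infty$, the operator $P_z$ is a contraction on complex $L^p$ whenever $|\arg z|\le\arccos|1-2/p|$.

## III. Limits on Secure Embeddings

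Fix an observer and a hash that is detecting for it. We may assume that $\mathcal L\le1/200$ and that $M$ is large. We first extract four properties that hold for both observers. The rest of the proof uses only these.

### A. Reduction to Heat Flow

Put $m=\ln(M2^M)$. Merge all symbols of probability less than $e^{-m}$ into the most likely symbol. This does not increase the leakage, and it changes acceptance probabilities by at most $2/M$. Now
$$f(\kappa,a,\mathbf x)=\frac{\Pr(h_\kappa(\mathbf x)=a\mid\kappa)}{\pi(a)}$$
satisfies $0\le f\le e^m$, $\;\mathbb E_\kappa f=1$ and $\sum_a\pi(a)f=1$.

Fix a small $\varepsilon>0$ and put $t=c^2/(1-\varepsilon)^2$. Identify the cube $[0,R)^K$ with a torus, equipped with normalized measure, and let $L=-(1-\varepsilon)\nabla^2/(2K)$. In the *experiment at time $u$*, the signal $\mathbf x'$ is uniform on the torus and
$$\mathbf x=\mathbf x'+\sqrt{u(1-\varepsilon)/K}\;\mathbf g \pmod R,$$
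where $\mathbf g$ is a standard Gaussian vector.

For the key observer, let $\mu$ be the product of the law of $\kappa$, the law $\pi$, and the uniform law of $\mathbf x'$. At time $u$ the observation has density $1+G_u$ with respect to $\mu$, where
$$G_z=P_z(f-1).$$

For the hash observer, let $\mu=\pi\otimes\pi$. The density is again $1+G_u$, now with
$$G_z(a,b)=\mathbb E_\kappa\int P_z(f-1)(\kappa,a,\mathbf x)\,f(\kappa,b,\mathbf x)\,d\mathbf x.\tag{2}$$
By Jensen's inequality, the averaging in (2) is a contraction between the two $L^p$ spaces for every $p\ge1$.

From here on, norms and inner products refer to $\mu$. Expanding over the distinct eigenvalues $\lambda\ge0$ of $L$ gives $G_z=\sum_\lambda e^{-z\lambda}\Gamma_\lambda$ with real $\Gamma_\lambda$. As a function with values in $L^2$, $G_z$ is continuous for $\operatorname{Re}z\ge0$ and analytic for $\operatorname{Re}z>0$. For a bounded function $\alpha$, write $G[\alpha]=\sum_\lambda\alpha(\lambda)\Gamma_\lambda$.

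**(P1)** *If $|\alpha|\le\alpha'$, then $\|G[\alpha]\|_2\le\|G[\alpha']\|_2$. If $0\le\alpha\le\alpha'$, then $\|G[\alpha]\|_2^2\le\langle G[\alpha],G[\alpha']\rangle$.*

Both claims follow from $\langle\Gamma_\lambda,\Gamma_{\lambda'}\rangle\ge0$. For the key observer, the $\Gamma_\lambda$ are orthogonal. For the hash observer, the last factor in (2) can be replaced by $f-1$, because $\mathbb E_\kappa f=1$. Each $\Gamma_\lambda$ is then an average of Gram matrices, and so is positive semidefinite. With $D=\operatorname{diag}\pi$, the inner product is $\operatorname{tr}(D\Gamma_\lambda D\Gamma_{\lambda'})\ge0$.

**(P2)** *If $|\arg z|\le\arccos|1-2/p|$, then $\|G_z\|_p\le2e^{m(1-1/p)}$.*

This follows from Lemma 2.2, since $\|f\|_1=1$ and $\|f\|_\infty\le e^m$.

**(P3)** *For $R$ large enough and all $u\in[t,2t]$, the density $1+G_u$ is at most $e^m$ and has relative entropy at most*
$$\eta:=\mathcal L+2m\,e^{-K\varepsilon^2/4}.$$

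Condition on $\mathbf x'$ and on the length of the Gaussian displacement. The direction is still uniform. Suppose that $\mathbf x'$ is farther than $\sqrt R$ from the boundary of the cube and that the length lies in $[c,\sqrt R]$. Then no wrapping occurs, and the conditional relative entropy is at most $\mathcal L$. In all other cases it is at most $m$. Since $\Pr(\|\mathbf g\|^2<(1-\varepsilon)K)\le e^{-K\varepsilon^2/4}$, the other cases have probability at most $2e^{-K\varepsilon^2/4}$ for large $R$. Convexity of relative entropy gives the claim.

**(P4)** *There is a function $\phi$ with $0\le\phi\le1$ and $\langle G_1,\phi\rangle\ge1/4$.*

Let $\phi$ be the acceptance probability of the test. At time $1$ and for large $R$, the signals are within distance $1$ with probability $1-o(1)$. The test therefore accepts with probability at least $2/3-o(1)$. Under $\mu$ it accepts with probability at most $1/3+\sqrt{\mathcal L/2}+o(1)$.

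Because $K/M\to\infty$, the second term of $\eta$ is smaller than every fixed exponential in $M$. It therefore suffices to bound $\eta$ from below.

### B. A Maximum Principle

Take $1/p=\cos^2(\frac12\arg z)$ in (P2). For $z\ne0$ with $\operatorname{Re}z\ge0$, this gives
$$|\langle G_z,\phi\rangle|\le2\exp\!\big(m\sin^2(\tfrac12\arg z)\big).\tag{3}$$
Such a function cannot fall too quickly from its value at $z=1$.

*Lemma 3.1:* Fix $t>1$. Let $F$ be continuous on $\operatorname{Re}z\ge0$ and analytic in the interior. Suppose that $|F(1)|\ge1/8$, and that $|F(z)|\le3\exp(m\sin^2(\frac12\arg z))$ for $z\ne0$. Then, as $m\to\infty$,
$$\sup_{\operatorname{Re}z=t}|F(z)|\ge\exp\Big(-m\frac{(t-1)^2}{4t}-O_t(\sqrt m)\Big).$$

*Proof:* Put $s=1-4/\sqrt m$. On the region $\{0\le\operatorname{Re}z\le t,\ |z|\ge s\}$, consider the bounded function
$$\Phi(z)=F(z)e^{m\zeta(z)},\qquad \zeta(z)=\frac14\Big(\frac zs+\frac sz-2\Big).$$
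On the arc $|z|=s$ and on the imaginary axis, $\operatorname{Re}\zeta(z)=-\sin^2(\frac12\arg z)$. So $|\Phi|\le3$ there. On the line $\operatorname{Re}z=t$ we have $\operatorname{Re}\zeta(z)\le\zeta(t)$.

If $|F|\le e^{-m\zeta(t)}$ on that line, the Phragmén–Lindelöf principle gives $|\Phi(1)|\le3$. But $m\zeta(1)=4/s>4$, so $|\Phi(1)|\ge e^4/8>3$. Hence the supremum exceeds $e^{-m\zeta(t)}$. Finally, $\zeta(t)=(t-1)^2/(4t)+O_t(m^{-1/2})$. ∎

By (3) and (P4), the lemma applies to $F(z)=\langle G_z,\phi\rangle$. By (P1), $|F(z)|\le\|G_t\|_2$ on the line $\operatorname{Re}z=t$. Therefore
$$\|G_t\|_2^2\ge\exp\Big(-m\frac{(t-1)^2}{2t}-o(m)\Big).\tag{4}$$

Taylor's theorem gives, for $y\ge-1$,
$$(1+y)\ln(1+y)-y\ge\frac{y^2}{2\max\{1,1+y\}}.\tag{5}$$
Together with (P3), this yields
$$\|G_t\|_2^2\le2e^m\eta.\tag{6}$$
Combining (4) and (6), we obtain
$$\frac1m\ln\frac1\eta\le\frac{(t-1)^2}{2t}+1+o(1).\tag{7}$$

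### C. From $\chi^2$ Divergence to Mutual Information

The term $+1$ in (7) allows for $\|G_t\|_2$ being dominated by rare, tall peaks, which carry little relative entropy. We remove their effect with a high-pass filter.

Assume that $10e^{-c/44}<1$, so that $t>10^4$. Fix any $E$ with
$$\frac{(t-1)^2}{2t}+10e^{-\sqrt t/44}<E\le t-1,\tag{8}$$
and suppose that $\eta\le\eta_0:=e^{-mE}$. We derive a contradiction for large $m$.

*Separating the peaks.* Write $G_t=G'+G''$, where $G''=G_t\mathbf 1\{G_t>1\}$. By (5),
$$\|G'\|_2^2\le4\eta_0,\qquad\|G''\|_1\le4\eta_0.$$
Since $\|G''\|_\infty\le e^m$ and $E+1\le t$,
$$\|G''\|_{t/(t-1)}\le(4\eta_0)^{1-1/t}e^{m/t}\le4\eta_0e^m.\tag{9}$$

*The filter.* Define
$$k=\lceil2m\rceil,\qquad\tau=\frac{\sqrt t}{ek},\qquad\psi(\lambda)=(1-e^{-\tau\lambda})^k,\qquad J=G[\psi(\lambda)e^{-t\lambda}].$$
Writing $G^{(k)}$ for the $k$th derivative in time, we have
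$$J=(-1)^k\int_{[0,\tau]^k}G^{(k)}_{t+u_1+\dots+u_k}\,du_1\cdots du_k.$$

Apply (P2) with $p=t$. The half-angle of the sector has sine $2\sqrt{t-1}/t$. The sector therefore contains the disc of radius $\sqrt t$ about every real $u\ge t$. Cauchy's estimate gives $\|G_u^{(k)}\|_t\le2e^mk!\,t^{-k/2}$, and so
$$\|J\|_t\le2e^m(\tau k/\sqrt t)^k\le2e^{-m}.\tag{10}$$

By (P1), Hölder's inequality, (9) and (10),
$$\|J\|_2^2\le\langle G_t,J\rangle\le2\sqrt{\eta_0}\,\|J\|_2+8\eta_0.$$
It follows that
$$\|J\|_2\le4\sqrt{\eta_0}.\tag{11}$$
Thus the filtered density obeys (6) without the factor $e^m$.

*The low frequencies.* We next check that the frequencies suppressed by the filter play no part in detection. Put $\lambda_0=m/8$ and $G^{\rm lo}_z=G[\mathbf 1\{\lambda\le\lambda_0\}e^{-z\lambda}]$. By (P1), (6) and $E\ge t/2-1$,
$$\|G_z^{\rm lo}\|_2\le e^{t\lambda_0}\|G_t\|_2\le\sqrt2\,e^{m(1-t/8)}\le\tfrac18$$
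throughout $\operatorname{Re}z\ge0$. Hence $F(z)=\langle G_z-G_z^{\rm lo},\phi\rangle$ satisfies the hypotheses of Lemma 3.1.

*The high frequencies.* For large $m$ we have $\tau\lambda_0\ge\sqrt t/44$, because $16e<44$. Using $1-y\ge e^{-2y}$ for $0\le y\le1/2$, we get
$$\psi(\lambda_0)\ge\exp(-5me^{-\sqrt t/44}).$$
The function $\psi$ is increasing. So, on the line $\operatorname{Re}z=t$, (P1) and (11) give
$$|F(z)|\le\frac{\|J\|_2}{\psi(\lambda_0)}\le4\exp\Big(-\frac m2\big(E-10e^{-\sqrt t/44}\big)\Big).$$
By (8), this contradicts Lemma 3.1 for large $m$. We conclude that the term $+1$ in (7) can be replaced by $10e^{-\sqrt t/44}$.

### D. Small Gaps and the Main Bound

When $c$ is near $1$, a local argument does better. Suppose $t=1+\delta$ with $\delta<1/2$. On the disc $|z-1|\le2\delta$ we have $\sin^2(\frac12\arg z)\le2\delta^2$, so (3) gives $|\langle G_z,\phi\rangle|\le2e^{2m\delta^2}$. On the slit $[1+\delta,1+2\delta]$, (P3) and Pinsker's inequality give $|\langle G_z,\phi\rangle|\le\sqrt{2\eta}$.

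The harmonic measure of this slit, seen from the center of the disc, is $\omega=\frac2\pi\arcsin\frac13>0.216$. The two-constants theorem [16] now gives
$$\tfrac14\le(2\eta)^{\omega/2}\big(2e^{2m\delta^2}\big)^{1-\omega}.$$
Since $4(1-\omega)/\omega<15$, it follows that $\ln(1/\eta)\le15m\delta^2+O(1)$.

To finish, recall that $m=(1+o(1))M\ln2$, and let $\varepsilon\to0$ so that $t\to c^2$. We have proved the following.

*Theorem 3.2:* Fix $c>1$, and let $M\to\infty$ and $K/M\to\infty$. For either observer, every $M$-bit hash on $\mathbb R^K$ that has a signal-independent output law and is detecting for that observer satisfies
$$\mathcal L\ge2^{-M(U(c)+o(1))},\qquad U(c)=\frac{c^2}2-1+\frac1{2c^2}+\min\{1,10e^{-c/44}\}.$$
If $c^2<3/2$, then $U(c)$ can be replaced by $15(c^2-1)^2$.

## IV. Applications

We now give a protocol for each observer and compare it with Theorem 3.2. In both, the key is used for one pair of signals.

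### A. Authentication by a Server that Holds the Key

The hash is a ball-carving partition, as in Andoni and Indyk [12], with randomly labeled cells. The server decodes from a list formed with its side information, as in [7]. Set
$$\Lambda=M\ln2-M^{2/3},\qquad\rho^2=\frac K{2\Lambda},\qquad S=\{\boldsymbol\xi:\ 2^{-1/K}\rho\le\|\boldsymbol\xi\|\le\rho\}.$$
The shell $S$ has half the volume of the ball of radius $\rho$. Its points satisfy $\rho^2-\|\boldsymbol\xi\|^2\le(\ln2)/\Lambda$.

**Inputs:** The user has $\mathbf x$ and the server has $\mathbf x'$. Their key is a Poisson process on $\mathbb R^K\times[0,\infty)$ of intensity $1/\operatorname{vol}(S)$. Each of its points has a center, an arrival time, and an independent uniform label in $\{0,1\}^M$.

**Output:** The server decides between $\|\mathbf x-\mathbf x'\|\le1$ and $\|\mathbf x-\mathbf x'\|\ge c$.

**Protocol:**

1. The user selects the earliest point whose center lies in $\mathbf x+S$, and sends its label $\mathbf q$.
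2. The server lists the points that arrive by time $M$ and whose centers have squared distance at most $\rho^2+1+M^{-2/5}$ from $\mathbf x'$.
3. The server accepts if some listed point has label $\mathbf q$.

*Detection.* The hash is uniform. The selected point arrives by time $M$ with probability $1-e^{-M}$. Its center is $\mathbf x+\boldsymbol\xi$, with $\boldsymbol\xi$ uniform on $S$. If $\|\mathbf x-\mathbf x'\|=d$, the squared distance of this center from $\mathbf x'$ is
$$\|\boldsymbol\xi\|^2+d^2+2\langle\boldsymbol\xi,\mathbf x-\mathbf x'\rangle.$$
The last term has mean zero and variance at most $2d^2/\Lambda$. By Chebyshev's inequality, the selected point is listed with probability $1-o(1)$ if $d\le1$, and with probability $o(1)$ uniformly over $d\ge c$.

The expected length of the list is
$$2M\Big(1+\frac{1+M^{-2/5}}{\rho^2}\Big)^{K/2}\le2Me^{\Lambda(1+M^{-2/5})}=o(2^M).$$
So some other listed point has label $\mathbf q$ with probability $o(1)$. Both error probabilities tend to zero.

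*Leakage.* Let $\mathbf x=\mathbf x'+d\mathbf v$, and let $P_\kappa$ be the law of $\mathbf q$ given the key. Let $w$ be the probability that an independent direction $\mathbf v'$ would select the same Poisson point as $\mathbf v$. Given $\mathbf v$ and the unlabeled process, the mean of $P_\kappa(\mathbf q)$ is at most $w+2^{-M}$.

We follow the privacy amplification argument of [13]. For $0<\gamma\le1$, Jensen's inequality and $(1+y)^\gamma\le1+y^\gamma$ give
$$I(\mathbf q;V)\le\frac1\gamma\ln\mathbb E\big[(2^MP_\kappa(\mathbf q))^\gamma\big]\le\frac{2^{\gamma M}}\gamma\,\mathbb E[w^\gamma].\tag{12}$$

The selected center is $\mathbf x'+\mathbf y$, where $\mathbf y=\boldsymbol\xi+d\mathbf v$ and $\boldsymbol\xi$ is independent of $\mathbf v$. Thus
$$w\le W:=\Pr_{\mathbf v'}(\|\mathbf y-d\mathbf v'\|\le\rho).$$

First let $c\le d\le2c$, and put $\nu=\Lambda/(1+\gamma)$. A uniform unit vector satisfies $\mathbb Ee^{\langle\mathbf a,\mathbf v'\rangle}\le e^{\|\mathbf a\|^2/(2K)}$. The Chernoff bound therefore gives
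$$W\le\exp\big(\nu(\rho^2-\|\mathbf y\|^2-d^2)+2\nu^2d^2(\rho+d)^2/K\big).$$
Since $\rho\to\infty$, we have $2(\rho+d)^2/K=(1+o(1))/\Lambda$. Expanding $\|\mathbf y\|^2$ yields
$$W\le2\exp\big(-2\nu d^2+(1+o(1))\nu^2d^2/\Lambda-2\nu d\langle\boldsymbol\xi,\mathbf v\rangle\big).$$
Raise this to the power $\gamma$ and average over $\mathbf v$. The last term contributes a factor of at most $\exp(\gamma^2\nu^2d^2/\Lambda)$. Hence
$$\mathbb E[W^\gamma]\le2\exp\Big(-(1-o(1))\frac{\gamma\Lambda d^2}{1+\gamma}\Big).\tag{13}$$

Now let $d>2c$. The mean $\mathbb EW=\Pr(\|\boldsymbol\xi+d(\mathbf v-\mathbf v')\|\le\rho)$ is nonincreasing in $d$, because the ball is convex and contains $\boldsymbol\xi$. Applying (13) at distance $2c$ with exponent $1$ gives
$$\mathbb E[W^\gamma]\le(\mathbb EW)^\gamma\le2e^{-(2-o(1))\gamma\Lambda c^2}.$$
This is smaller than the bound (13) at $d=c$.

By (12), the leakage exponent is at least $\gamma c^2/(1+\gamma)-\gamma$. Choosing $\gamma=\min\{1,c-1\}$ proves the next result.

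*Theorem 4.1:* Fix $c>1$, and let $M\to\infty$ and $K/M\to\infty$. The hash above is detecting for the key observer, with error probabilities $o(1)$. Its leakage to that observer satisfies
$$\mathcal L\le2^{-M(A(c)-o(1))},\qquad A(c)=\begin{cases}(c-1)^2,&1<c\le2,\\ c^2/2-1,&c\ge2.\end{cases}$$
Together with Theorem 3.2, this shows that the optimal exponent for the key observer is $c^2/2-1+O(1/c^2)$ as $c\to\infty$, and is $\Theta((c-1)^2)$ over all $c>1$.

The bounds are close at moderate $c$ too if (1) is measured by $\chi^2$ divergence. That divergence is convex and at most $e^m$, so the argument for (P3) carries over and (4) applies directly. The calculation in (12) with $\gamma=1$ bounds it by $2^M\mathbb Ew$. Its optimal exponent thus lies between $c^2/2-1$ and $c^2/2-1+1/(2c^2)$. At $c=3$, this places it between $3.5$ and $3.56$.

### B. Comparison by a Party without the Key

For the hash observer, we compress the hash of [1] to a syndrome. This device is due to Körner and Marton [14] and is standard in secure sketches [15].

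Let $n=\lfloor M/0.61\rfloor$, and let $H_2$ denote binary entropy. Since $H_2(0.076)<0.388$, the Gilbert–Varshamov bound provides, for large $M$, a binary $M\times n$ matrix $\mathbf B$ of rank $M$ whose row space has minimum weight at least $0.076n$.

**Inputs:** Two parties hold $\mathbf x$ and $\mathbf x'$. They share a uniform string $\mathbf s\in\{0,1\}^M$ and an $n$-bit hash $Q$ from Lemma 2.1 with $\beta=\pi^3(0.15)^2/4>0.1744$. The matrix $\mathbf B$ is public.

**Output:** A third party decides between distance at most $1$ and distance at least $c$.

**Protocol:**

1. The parties send $\mathbf q=\mathbf BQ(\mathbf x)\oplus\mathbf s$ and $\mathbf q'=\mathbf BQ(\mathbf x')\oplus\mathbf s$.
2. The third party accepts if $\mathbf q\oplus\mathbf q'=\mathbf B\mathbf e$ for some $\mathbf e$ of weight at most $0.15001n$.

The string $\mathbf q$ is uniform and independent of $\mathbf q\oplus\mathbf q'$. So $I(\mathbf q;\mathbf q')$ is the relative entropy of $\mathbf q\oplus\mathbf q'$ from uniform, which is at most its $\chi^2$ divergence. For $d\ge c$ and large $M$, Parseval's identity and Lemma 2.1 give
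$$I(\mathbf q;\mathbf q')\le\sum_{\mathbf a\ne0}\varrho(d)^{2\operatorname{wt}(\mathbf a^T\mathbf B)}\le2^Me^{-0.152\,n\beta c^2}\le2^{-M(c^2/16-1)}.$$

At distance at most $1$, each bit of $Q$ differs with probability at most $0.15$. The test then accepts with probability tending to $1$. Since $H_2(0.15001)<0.6099$, the accepted syndromes form a vanishing fraction of $\{0,1\}^M$. When $c>4$, the syndrome of a far pair tends to uniform in total variation, so far pairs are accepted with vanishing probability.

*Theorem 4.2:* For $c>4$, all large $M$ and every $K$, the syndrome hash is detecting for the hash observer. It satisfies $I(\mathbf q;\mathbf q')\le2^{-M(c^2/16-1)}$ for every pair at distance at least $cr$.

## V. Conclusions

In high dimension, an $M$-bit hash that detects distance $r$ must leak at least about $2^{-M(c^2/2-1)}$ beyond distance $cr$ when $c$ is large. A server that holds the key can reach this limit up to $O(1/c^2)$ in the exponent, although our construction uses an idealized key and exponential-time decoding. For an observer of two hashes, the optimal leakage at large fixed $c$ is $2^{-\Theta(Mc^2)}$, while that of the embedding in [1] is only polynomially small in $M$. The coefficient of $c^2$ in that observer's optimal exponent lies between $1/16$ and $1/2$, and we have not determined it. All of the security guarantees here concern one pair of signals per key.

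## References

[1] P. Boufounos and S. Rane, "Secure binary embeddings for privacy preserving nearest neighbors," in *Proc. IEEE WIFS*, 2011.

[2] P. T. Boufounos, "Universal rate-efficient scalar quantization," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[3] A. Jiménez, B. Raj, J. Portêlo, and I. Trancoso, "Secure modular hashing," in *Proc. IEEE WIFS*, 2015.

[4] P. T. Boufounos, S. Rane, and H. Mansour, "Representation and coding of signal geometry," *Information and Inference*, vol. 6, 2017.

[5] M. Aumüller, T. Christiani, R. Pagh, and F. Silvestri, "Distance-sensitive hashing," arXiv:1703.07867.

[6] R. O'Donnell, Y. Wu, and Y. Zhou, "Optimal lower bounds for locality sensitive hashing (except when q is tiny)," arXiv:0912.0250.

[7] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, "Communication complexity of estimating correlations," arXiv:1901.09100.

[8] K. R. Sahasranand and H. Tyagi, "Communication complexity of distributed high dimensional correlation testing," arXiv:2005.10571.

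[9] V. A. Liskevich and M. A. Perelmuter, "Analyticity of submarkovian semigroups," *Proc. Amer. Math. Soc.*, vol. 123, 1995.

[10] T. Coulhon and A. Sikora, "Gaussian heat kernel upper bounds via the Phragmén–Lindelöf theorem," *Proc. London Math. Soc.*, vol. 96, 2008.

[11] R. Brooks, "A relation between growth and the spectrum of the Laplacian," *Math. Z.*, vol. 178, 1981.

[12] A. Andoni and P. Indyk, "Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions," in *Proc. IEEE FOCS*, 2006.

[13] M. Hayashi, "Exponential decreasing rate of leaked information in universal random privacy amplification," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[14] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[15] Y. Dodis, R. Ostrovsky, L. Reyzin, and A. Smith, "Fuzzy extractors: How to generate strong keys from biometrics and other noisy data," *SIAM J. Comput.*, vol. 38, 2008.

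[16] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
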